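# Tight Inapproximability of Optimism in Online Competitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Competitive Influence Maximization (OCIM), a follower repeatedly seeds a network against a competitor while learning the edge probabilities. The prior-free $\sqrt{T}$-regret algorithm of Zuo et al. (2022) needs an optimistic oracle, which maximizes the spread jointly over the seeds and over edge probabilities in given intervals. Whether this problem can be approximated efficiently was left open. We determine its approximability up to a factor $n^{\epsilon}$ at every polynomial scale of the interval width. On $n$-node graphs with widths at most $n^{-\gamma}$, $0\le\gamma<2$, it is NP-hard to approximate within $n^{\min\{1,2-\gamma\}-\epsilon}$. This holds for one seed on acyclic graphs of constant depth, even if only the seed has to be returned. Setting every probability to its *lower* endpoint matches the bound. We also show that the barrier belongs to the oracle and not to the learning problem: a polynomial-time, prior-free algorithm attains the same order of regret with approximation ratio $1-1/e$.

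## 1 Introduction

Influence maximization (Kempe et al., 2003) asks for $k$ seed nodes from which a cascade reaches many nodes. Zuo et al. (2022) introduced its online competitive version, OCIM. In each round, a follower $A$ sees the seeds of a competitor $B$, picks its own, and learns about the edge probabilities from the resulting cascade. An edge can carry either item, so raising its probability may hurt $A$. Upper confidence bounds are therefore not optimistic.

Zuo et al. give three algorithms, each with a drawback. OCIM-TS needs a prior, and OCIM-ETC has a $T^{2/3}$ regret bound. OCIM-OFU needs no prior and has $\sqrt{T\ln T}$ regret, but it calls an oracle that optimizes the seeds and the edge probabilities together. They prove that solving this problem exactly is #P-hard, approximate it on bipartite graphs and certain trees, and leave general graphs open. Exact hardness does not decide the question, since ordinary influence spread is also #P-hard to compute and yet can be maximized within a constant factor.

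**Table 1:** Approximability of the optimistic problem when all intervals have width at most $n^{-\gamma}$.

| Width exponent | Polynomial-time factor (Theorem 3.2) | NP-hard factor (Theorem 4.1) |
|---|---|---|
| $0\le\gamma\le1$ | $O(n)$ | $n^{1-\epsilon}$ |
| $1<\gamma<2$ | $O(n^{2-\gamma})$ | $n^{2-\gamma-\epsilon}$ |
| $\gamma\ge2$ | $O(1)$ | – |

**Our Contributions.** We answer the question negatively and find the exact exponent, as shown in Table 1. The optimistic problem has essentially no nontrivial approximation even at width $1/n$, which corresponds to about $n^2$ observations of every edge. Polynomial hardness disappears only at width $1/n^2$. The lower bound uses a single seed, for which the problem with known probabilities is solved to any accuracy by enumeration and sampling. The matching algorithm ignores the upper confidence bounds altogether.

We then show that the oracle can be bypassed. Our algorithm OCIM-Race maximizes an upper bound on the spread that need not correspond to any single probability vector. It runs in polynomial time on all graphs, needs no prior, and has the regret order of OCIM-OFU. The main text explains the ideas, and the Appendix contains complete proofs.

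**Related Work.** The closest hardness result is by He and Kempe (2015). For a single item, they show that maximizing the *difference* between the spreads at the upper and lower endpoints is $n^{1-\epsilon}$-inapproximable. They also reduce from independent set, but their independent set is encoded in a large seed set, and their best probabilities are immediate. Ours is encoded in the probabilities. Robust influence maximization (He and Kempe, 2016; Chen et al., 2016) studies worst-case ratios over intervals, again for one item. For one item, the best case is simply the vector of upper endpoints.

Joint oracles also appear in online influence maximization with node-level feedback (Li et al., 2020; Zhang et al., 2022). For linear bandits, Dani et al. (2008) observed that optimism can be NP-hard and that a relaxation can restore efficiency. Our regret analysis follows the triggering probability approach of Wang and Chen (2017), with the edge coupling of Li et al. (2020) and Zuo et al. (2022). It passes from triggering probabilities to observed edges as in Liu et al. (2023).

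## 2 Problem Formulation

### 2.1 Competitive Independent Cascade Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges. Each edge $e$ is independently *live* with probability $\mu_e$, and $L$ denotes the set of live edges. The seed sets $S$ of $A$ and $S_B$ of $B$ are active at step $0$. An inactive node becomes active at step $i$ if a live edge enters it from a node activated at step $i-1$. We call such an edge *successful*. The node takes the color, $A$ or $B$, delivered by its successful edges.

If both colors arrive, a tie-breaking rule decides. The *dominance* rules $A>B$ and $B>A$ always favor one color. The *proportional* rule follows a uniformly random successful edge. A node in both seed sets takes the dominant color, or a uniformly random color under the proportional rule. All our theorems hold for each of these three rules.

For a given $S_B$, let $r_S(\boldsymbol\mu)$ be the expected number of $A$-nodes. Let $\mathrm{opt}(\boldsymbol\mu)=\max_{|S|\le k}r_S(\boldsymbol\mu)$, where $k\ge1$. A *standard $(\alpha,\beta)$-oracle* returns, with probability at least $\beta$, a feasible set of value at least $\alpha\cdot\mathrm{opt}(\boldsymbol\mu)$.

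### 2.2 OCIM and the Optimistic Problem

In round $t$, the learner sees $S_B^{(t)}$ and chooses $S^{(t)}$ with $|S^{(t)}|\le k$. A fresh cascade runs, and the learner observes the states of the *triggered* edges, namely those leaving active nodes. The regret is

$$\mathrm{Reg}_{\alpha,\beta}(T;\boldsymbol\mu)=\mathbb E\sum_{t=1}^T\Big(\alpha\beta\cdot\mathrm{opt}^{(t)}(\boldsymbol\mu)-r_{S^{(t)}}(\boldsymbol\mu)\Big),$$

where both terms are evaluated against $S_B^{(t)}$. Let $p_e^S(\boldsymbol\mu)$ be the probability that $e$ is triggered, and let $K$ be the largest number of edges that one round can trigger. Let $\tilde C$ be the largest number of nodes reachable in $G$ from one node, itself included.

Given $S_B$ and intervals $c_e=[\underline\mu_e,\overline\mu_e]\subseteq[0,1]$, the *optimistic problem* is

$$\mathrm{OPT}=\max_{|S|\le k}g(S),\qquad g(S)=\max_{\boldsymbol\mu\in\prod_e c_e}r_S(\boldsymbol\mu).\tag{1}$$

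With an $(\alpha,\beta)$-oracle for (1), OCIM-OFU has $\mathrm{Reg}_{\alpha,\beta}=O(\tilde C\sqrt{mKT\ln T})$, up to lower-order terms in $T$ (Zuo et al., 2022). We write $w_e=\overline\mu_e-\underline\mu_e$ for the width of $c_e$, and $W=\sum_e w_e$.

## 3 Properties of the Optimistic Problem

We first describe a cascade as a race between walks. We then use this description to approximate (1).

### 3.1 Cascades as Races

Under the proportional rule, let each node independently draw a uniform ranking of its in-edges and a uniform ranking of the two colors. A node follows its top-ranked successful edge, and a node in both seed sets takes its top-ranked color. This realizes the rule, as in Chen et al. (2011).

A *colored walk* is a directed walk, possibly of length zero, labeled $A$ or $B$. We order the colored walks that end at a node $v$, with shorter walks first. Walks of equal length are ordered as follows.

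- Under dominance, the dominant color comes first. Remaining ties are broken in a fixed way.
- Under the proportional rule, read both walks backward from $v$. The first two edges that differ enter the same node, whose ranking decides. If the walks coincide, the color ranking of their starting node decides.

For edge sets $L_A$ and $L_B$, let $\chi_v(S;L_A,L_B)=1$ if some $A$-walk from $S$ to $v$ in $L_A$ precedes every $B$-walk from $S_B$ to $v$ in $L_B$. Otherwise let it be $0$.

**Lemma 3.1.**

*(a) In the cascade with live edges $L$, node $v$ adopts $A$ if and only if $\chi_v(S;L,L)=1$.*

*(b) $\chi_v$ is nondecreasing in $L_A$ and nonincreasing in $L_B$.*

*(c) $\chi_v(S;L_A,L_B)=1$ if and only if $\chi_v(\{u\};L_A,L_B)=1$ for some $u\in S$.*

Part (a) restates the usual shortest-path description of competitive cascades (Budak et al., 2011; Chen et al., 2011). The present form allows the two items to use different edge sets.

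### 3.2 Approximation by Lower Endpoints

**Theorem 3.2.** *Every instance of (1) satisfies*

$$\mathrm{OPT}\le\min\{n,\,1+W\}\cdot\mathrm{opt}(\underline{\boldsymbol\mu}).$$

*Hence a standard $(\alpha,\beta)$-oracle applied to $\underline{\boldsymbol\mu}$ is an $(\alpha/\min\{n,1+W\},\beta)$-oracle for (1).*

The proof charges each additional node won by $A$ to the last additional edge on its winning walk. Seeding the endpoint of that edge would win the same node under $\underline{\boldsymbol\mu}$.

By Lemma 3.1, $r_S(\boldsymbol\mu)$ is a coverage function of $S$. Sampling and greedy selection therefore give a polynomial-time standard oracle with $\alpha$ arbitrarily close to $1-1/e$. Widths at most $n^{-\gamma}$ give $W\le n^{2-\gamma}$, which yields the middle column of Table 1.

## 4 Inapproximability of the Optimistic Problem

### 4.1 Main Result

**Theorem 4.1.** *Fix $0\le\gamma<2$ and $0<\epsilon<\min\{1,2-\gamma\}$, and let $R=n^{\min\{1,2-\gamma\}-\epsilon}$. Consider instances of (1) in which $k=1$, the graph is acyclic with depth bounded by a sufficiently large constant depending on $\gamma$ and $\epsilon$, and all intervals have one common width $w\le n^{-\gamma}$.*

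1. *Approximating $\mathrm{OPT}$ within a factor $R$ is NP-hard.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns a feasible pair $(S,\boldsymbol\mu)$ with $r_S(\boldsymbol\mu)\ge\mathrm{OPT}/R$ with probability at least $1/\mathrm{poly}(n)$.*
3. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns a node $u$ with $g(\{u\})\ge\mathrm{OPT}/R$ with probability at least $2/3$. A deterministic such algorithm would imply $\mathrm P=\mathrm{NP}$.*

Part 3 matters because OCIM-OFU uses only the seeds returned by its oracle. By Part 2, an efficient oracle for general instances cannot guarantee even $\alpha=n^{-1+\epsilon}$. At that ratio, the benchmark $\alpha\beta\cdot\mathrm{opt}^{(t)}$ is at most $n^\epsilon$ nodes per round.

### 4.2 Construction

Let $H$ be an undirected graph on $[N]$ with independence number $\kappa$. Fix integers $h\ge1$ and $\ell\ge3$, and set

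$$s=N^\ell,\qquad w=\frac1{s^2N^h},\qquad \Delta_q=10^q.$$

Every edge of our network $G(H)$ has a *label* $p$ and the interval $[p-w,p]$. Edges with label $1$ are *sure*, and edges with label $w$ are *switches*. All paths below consist of sure edges and have their own new interior nodes.

The network has levels $0,\dots,h+1$. Level $q\ge1$ contains a set $P_q$ of $N^q$ *ports*. Level $0$ is a root $o$ with a sure edge to each port of $P_1$. In level $h+1$, each port has sure edges to $s$ new leaves. Each level $q\in[h]$ has three parts.

**Branches.** The branch of a port $x\in P_q$ consists of:

- the port $x$ and a path of length $3\Delta_q$ from $x$ to a new *hub*;
- a new $B$-seed with an edge of label $1/2$ to the hub;
- $s$ new *senders*, each with a sure edge from the hub.

We call $x$ *contaminated* if its edge of label $1/2$ is live.

**Cells.** There are $N^q$ cells. Each cell has a *collector* $v_j$ and a *gate* $y_j$ for every $j\in[N]$, together with:

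- $sN^{h-q}$ new *receivers* for $v_j$, each with a sure edge to $v_j$;
- a sure edge from $v_j$ to $y_j$;
- a *slow path* of length $2\Delta_q$ from $v_j$ to $y_i$, for every neighbor $i$ of $j$ in $H$;
- a new $B$-seed with a *deadline path* of length $4\Delta_q$ to $y_j$.

The ports of $P_{q+1}$ are divided among the cells, $N$ to each. Every gate has an edge of label $1/N$ to every port assigned to its cell.

**Switches.** A switch joins every sender of level $q$ to every receiver of level $q$.

Each level $q\in[h]$ has $sN^{h+1}$ receivers. For fixed $h$, the network is acyclic, has constant depth, and has $\Theta(sN^{h+1})$ nodes.

**Lemma 4.2.** *There is a constant $C_h\ge1$ such that, for all sufficiently large $N$,*

$$g(\{o\})\ge sN(\kappa/30)^h\qquad\text{and}\qquad g(\{u\})\le C_h\,sN^4\kappa^h\quad\text{for every node }u.$$

The mechanism is as follows. Let $\theta_j$ be the expected number of branches that the switches connect to collector $v_j$. Item $A$ can win gate $y_j$ only through $v_j$, because a slow path would make it miss the deadline. Item $B$ leaves a contaminated hub early enough to win even along a slow path. Raising $\theta_j$ thus helps $A$ at gate $j$ and hurts it at all neighboring gates. The resulting tradeoff is governed by $\kappa$, and at best a level multiplies the density of $A$ by a factor of order $\kappa/N$.

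Three features turn this local effect into the global gap. First, levels are stacked, so a seed cannot skip the tests and still reach many nodes. Second, the time unit grows tenfold per level, so the head start of a seed placed deep in the network does not help it at later levels. Third, all cells of a level share the same senders, so many tiny switches add up without requiring many nodes.

## 5 Learning without the Optimistic Oracle

The hardness of (1) comes from requiring both items to use the same probability vector. A learner only needs an upper bound on the spread that becomes accurate as edges are observed.

Draw independent uniform variables $\xi_e\in[0,1]$, and let $\underline L=\{e:\xi_e\le\underline\mu_e\}$ and $\overline L=\{e:\xi_e\le\overline\mu_e\}$. We let $A$ race on $\overline L$ and $B$ race on $\underline L$:

$$U(S)=\mathbb E\sum_{v\in V}\chi_v(S;\overline L,\underline L).$$

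By Lemma 3.1(c), $U$ and its sample averages are coverage functions.

**Lemma 5.1.** *For every $S$ and every $\boldsymbol\mu\in\prod_e c_e$,*

$$r_S(\boldsymbol\mu)\le U(S)\le r_S(\boldsymbol\mu)+\tilde C\sum_e p_e^S(\boldsymbol\mu)\,w_e.$$

**Algorithm 1: OCIM-Race.** For each edge, maintain its number of observations $T_e$ and its empirical mean $\hat\mu_e$. In round $t$:

1. Set $c_e=[\hat\mu_e-\rho_e,\hat\mu_e+\rho_e]\cap[0,1]$, where $\rho_e=\sqrt{3\ln t/(2T_e)}$. If $T_e=0$, set $c_e=[0,1]$.
2. Obtain $S_B^{(t)}$. Draw $\lceil n^2t\ln(2^{n+1}t^2)\rceil$ independent samples of $(\underline L,\overline L)$ and the rankings. Let $\hat U$ be the resulting sample average for $U$.
3. Choose $S^{(t)}$ by running the greedy algorithm on $\hat U$ with budget $k$.
4. Play $S^{(t)}$, and update $T_e$ and $\hat\mu_e$ for all triggered edges.

**Theorem 5.2.** *OCIM-Race takes time $\mathrm{poly}(n,t)$ in round $t$. For every graph, every $\boldsymbol\mu$, and every sequence of competitor seed sets,*

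$$\mathrm{Reg}_{1-1/e,\,1}(T;\boldsymbol\mu)\le5\tilde C\sqrt{mKT\ln T}+4\sqrt T+6mn.$$

This is consistent with Theorem 4.1, since $U(S)$ may be far larger than $g(S)$. By Lemma 5.1, the excess is controlled by the widths of the edges that $S$ triggers, and those are the edges the learner then observes.

## 6 Conclusion and Future Work

We determined the approximability exponent of the optimistic problem in OCIM as a function of the interval width. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient oracle improves the worst-case guarantee of the lower endpoints by a polynomial factor. Efficient prior-free learning with $\sqrt{T\ln T}$ regret is nevertheless possible, by relaxing the optimistic problem.

Our hard networks have large degrees, and their depth is exponential in $1/\epsilon$. We leave open the approximability of (1) at a given small depth, on bounded-degree graphs, and on undirected graphs.

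# Appendix

## A Proof of Lemma 3.1

Parts (b) and (c) follow from the definition, because the order on colored walks depends on neither the seeds nor the live edges.

For (a), call a colored walk *admissible* if it is live and starts at a seed of its own color. A node is activated exactly when an admissible walk reaches it, and its activation step $d$ is the length of the shortest such walk. We show by induction on $d$ that the node takes the color of its first admissible walk.

For $d=0$, this is the rule for seeds. For $d\ge1$, a shortest admissible walk to $v$ consists of a shortest admissible walk to some $u$, followed by a successful edge $(u,v)$.

Under dominance, the first admissible walk to $v$ has the dominant color exactly when this holds for some such $u$. By induction, this happens exactly when a successful edge delivers the dominant color.

Under the proportional rule, the first admissible walk ends with the top-ranked successful edge $(u,v)$, preceded by the first admissible walk to $u$. By induction, it has the color of $u$, which is the color of $v$. ∎

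## B Proof of Theorem 3.2

If $S_B=V$, the reward does not depend on $\boldsymbol\mu$, and the claim is immediate. Otherwise $\mathrm{opt}(\underline{\boldsymbol\mu})\ge1$, which gives the factor $n$.

For the factor $1+W$, fix a feasible pair $(S,\boldsymbol\mu)$. With the variables $\xi_e$ of Section 5, let $L=\{e:\xi_e\le\mu_e\}\supseteq\underline L$. Write $d_L$ for distance in $L$, and define the event

$$\mathcal D_{x,v}=\{d_{\underline L}(x,v)<d_{\underline L}(S_B,v)\}.$$

On this event, the single seed $x$ wins $v$ in $\underline L$. Hence

$$\sum_v\Pr[\mathcal D_{x,v}]\le r_{\{x\}}(\underline{\boldsymbol\mu})\le\mathrm{opt}(\underline{\boldsymbol\mu}).$$

The event $\mathcal D_{x,v}$ does not depend on the state of any edge $e$ entering $x$. Indeed, no shortest path from $x$ uses $e$, and any path from $S_B$ to $v$ through $e$ is longer than $d_{\underline L}(x,v)$. Thus $\mathcal D_{x,v}$ is independent of $\xi_e$.

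Suppose that $v$ adopts $A$ in $L$, and let $\omega$ be an $A$-walk witnessing $\chi_v(S;L,L)=1$. If $\omega$ lies in $\underline L$, it also witnesses $\chi_v(S;\underline L,\underline L)=1$. Otherwise, let $(u,x)$ be its last edge outside $\underline L$. Then

$$d_{\underline L}(x,v)<|\omega|\le d_L(S_B,v)\le d_{\underline L}(S_B,v),$$

so $\mathcal D_{x,v}$ holds. Since $\Pr[e\in L\setminus\underline L]\le w_e$, a union bound gives

$$r_S(\boldsymbol\mu)\le r_S(\underline{\boldsymbol\mu})+\sum_{e=(u,x)}w_e\sum_v\Pr[\mathcal D_{x,v}]\le(1+W)\,\mathrm{opt}(\underline{\boldsymbol\mu}).\qquad∎$$

## C Proof of Lemma 4.2

Constants in $O(\cdot)$ may depend on $h$. Fix a cell of level $q$. Say that a port $x\in P_q$ is *linked* to $j\in[N]$ if some switch from a sender of $x$ to a receiver of $v_j$ is live. Distinct links use disjoint sets of switches, so they are independent. Their probabilities satisfy

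$$\lambda_{xj}\le s\cdot sN^{h-q}\cdot w=N^{-q}.\tag{2}$$

### C.1 Lower Bound

Let $I$ be a maximum independent set of $H$, and seed the root. In every cell, give probability $0$ to the switches entering receivers of $v_j$ for $j\notin I$. Give every other edge its label as its probability. In particular, sure edges are always live. For $j\in I$, each link at level $q$ has probability

$$\lambda=1-(1-w)^{s^2N^{h-q}}\in[N^{-q}/2,\;N^{-q}].$$

Call all ports of $P_1$ *clean*. Call $z\in P_{q+1}$ clean if:

1. $z$ has exactly one live in-edge, and it comes from a gate $y_i$ with $i\in I$;
2. exactly one port $x\in P_q$ is linked to $i$ in that cell;
3. this port $x$ is clean and not contaminated.

We claim that a clean port of $P_q$ adopts $A$ by step $\Delta_q/2$. This is clear for $q=1$. Suppose it holds for $q$, and let $z,i,x$ be as above. Then $v_i$ is reached only through $x$, and it adopts $A$ by step $3.5\Delta_q+3$. The neighbors of $i$ lie outside $I$, so their collectors stay inactive. Since $3.5\Delta_q+4<4\Delta_q$, the gate $y_i$ adopts $A$ before its deadline. Hence $z$ adopts $A$ by step $4\Delta_q\le\Delta_{q+1}/2$.

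Let $\phi_q$ be the probability that a given port of $P_q$ is clean. The events above are disjoint for different pairs $(i,x)$, and for a fixed pair the conditions involve disjoint sets of edges. Using $(1-1/M)^{M-1}\ge1/e$, we get

$$\phi_{q+1}=\frac\kappa N\Big(1-\frac1N\Big)^{N-1}\cdot N^q\lambda(1-\lambda)^{N^q-1}\cdot\frac{\phi_q}2\ge\frac{\kappa\,\phi_q}{4e^2N}\ge\frac{\kappa\,\phi_q}{30N}.$$

Each clean port of $P_{h+1}$ wins $s$ leaves for $A$. Therefore $g(\{o\})\ge sN^{h+1}\phi_{h+1}\ge sN(\kappa/30)^h$.

### C.2 Upper Bound

Let $\Gamma(i)$ consist of $i$ and its neighbors in $H$. We use the weighted form of the classical Caro–Wei bound. If $\theta_j\ge0$ for all $j$ and $\Theta_i=\sum_{j\in\Gamma(i)}\theta_j$, then

$$\sum_{i:\theta_i>0}\frac{\theta_i}{\Theta_i}\le\kappa.\tag{3}$$

To see this, give each vertex $i$ with $\theta_i>0$ an independent exponential clock of rate $\theta_i$. The vertices that ring first within $\Gamma(i)$ form an independent set, whose expected size is the left side.

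Fix any feasible $\boldsymbol\mu$ and any seed $u$, possibly in $S_B$. Let $q_0$ be the level of $u$. Every $A$-node ends an *activation path*: a live path of $A$-nodes from $u$ whose length equals the activation step of its last node. Define

$$\pi_q=\max_{x\in P_q}\Pr[x\text{ adopts }A],\qquad a_q=\sum_{x\in P_q}\Pr[x\text{ adopts }A]\le N^q\pi_q.$$

The colors of the ports in $P_q$ are determined upstream. They are therefore independent of all edges leaving nodes of level $q$.

**Step 1: spread within one level.** From any node of level $q$, live paths reach in expectation $O(s)$ nodes of level $q$ and at most $N^2$ ports of $P_{q+1}$.

This is immediate for levels $0$ and $h+1$. A node in a cell reaches $O(N)$ nodes of that cell and at most $N$ ports of $P_{q+1}$. A node in a branch reaches $O(s)$ nodes of that branch and, in expectation, at most $s\cdot sN^{h+1}\cdot w=N$ receivers. The claim follows because $N^2\le s$.

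**Step 2: loss across a level.** We show that

$$\pi_{q+1}\le\frac{4\kappa}N\,\pi_q\qquad\text{for }q_0<q\le h.\tag{4}$$

Fix a cell of level $q$, and put $\theta_j=\sum_{x\in P_q}\lambda_{xj}$. By (2), $\theta_j\le1$. Let $\mathcal G$ be the event that all sure edges in this cell and in the branches of level $q$ are live. There are $O(sN^h)$ such edges, and each fails with probability at most $w$. Thus $\Pr[\neg\mathcal G]=O(1/s)\le N^{-2}$ for large $N$.

An activation path to $y_i$ passes through an $A$-port $x\in P_q$ and a collector $v_j$ such that $x$ is linked to $j$. The port's color, the link and $\mathcal G$ are independent. Hence

$$\sum_i\Pr[y_i\text{ adopts }A,\ \neg\mathcal G]\le N\cdot N^{-2}\cdot\pi_q\sum_j\theta_j\le\pi_q.\tag{5}$$

Now suppose that $\mathcal G$ holds and $y_i$ adopts $A$. Its activation path traverses a branch from the port onward, so it is longer than $3\Delta_q$. Because of the deadline path, its length is at most $4\Delta_q$. This has two consequences.

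- Some $A$-port is linked to $i$ itself. A route through another collector includes a slow path and is longer than $5\Delta_q$.
- No contaminated port is linked to any $j\in\Gamma(i)$. Otherwise $y_i$ would be active by step $2\Delta_q+4<3\Delta_q$.

Let $\mathcal Q_i$ be the event that no contaminated port is linked to any $j\in\Gamma(i)$. It is independent of the colors of $P_q$, and conditioning on the presence of a link cannot make it more likely. A union bound over ports gives

$$\Pr[y_i\text{ adopts }A,\ \mathcal G]\le\pi_q\,\theta_i\,\Pr[\mathcal Q_i].$$

To bound $\Pr[\mathcal Q_i]$, let $\Lambda_x=\sum_{j\in\Gamma(i)}\lambda_{xj}$. By (2), $\Lambda_x\le N^{1-q}\le1$. Port $x$ is linked to some member of $\Gamma(i)$ with probability at least $1-e^{-\Lambda_x}\ge\Lambda_x/2$. It is contaminated with probability at least $1/2-w\ge1/3$. These events are all independent, so

$$\Pr[\mathcal Q_i]\le\prod_{x\in P_q}\Big(1-\frac{\Lambda_x}6\Big)\le e^{-\Theta_i/6}.$$

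Since $\Theta e^{-\Theta/6}\le3$ for all $\Theta\ge0$, inequality (3) yields

$$\sum_i\Pr[y_i\text{ adopts }A,\ \mathcal G]\le3\kappa\pi_q.\tag{6}$$

By (5) and (6), the cell has at most $4\kappa\pi_q$ gates of color $A$ in expectation. A port assigned to the cell adopts $A$ only through a live edge from such a gate. That edge is independent of the gate's color and has probability at most $1/N$. This proves (4).

**Step 3: summing over levels.** If $q_0\le h$, Step 1 gives $a_{q_0+1}\le N^2$. If $q_0\le h-1$, a port of $P_{q_0+2}$ adopts $A$ only if an $A$-port of $P_{q_0+1}$ is linked to one of the $N$ indices of its cell. By (2),

$$\pi_{q_0+2}\le a_{q_0+1}\cdot N\cdot N^{-(q_0+1)},\qquad\text{so}\qquad N^{q_0+2}\pi_{q_0+2}\le N^4.$$

By (4), the quantity $N^q\pi_q$ grows by a factor of at most $4\kappa$ per level. Hence $a_q\le N^4(4\kappa)^h$ for every $q>q_0$.

There are no $A$-nodes before level $q_0$, and Step 1 bounds their expected number in level $q_0$ by $O(s)$. In a level $q>q_0$, every $A$-node is reachable by a live path from an $A$-port of $P_q$. Step 1 and independence bound their expected number by $O(sa_q)$. Summing over the levels gives $r_{\{u\}}(\boldsymbol\mu)=O(sN^4\kappa^h)$. ∎

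Neither half of the proof depends on how ties are broken.

## D Proof of Theorem 4.1

We use the gap form of the theorem of Håstad (1999), as derandomized by Zuckerman (2007, Theorem 1.1 and its proof):

> For every $\eta>0$, there is a deterministic polynomial-time map from CNF formulas to graphs with the following property. If the graph has $N$ vertices, then its independence number is at least $N^{1-\eta}$ when the formula is satisfiable, and at most $N^\eta$ otherwise.

Two given formulas may be assumed to yield the same, sufficiently large, $N$. To arrange this, apply the map with $\eta/2$, let $N_0$ be the larger vertex count, and take a polynomially bounded $N\ge N_0^{2/\eta}$. Replace each graph by its largest lexicographic power with at most $N$ vertices. This power has at least $N^{1-\eta/2}$ vertices. Then add vertices adjacent to all others until there are $N$. The independence number is multiplicative under the product and unchanged by the padding, so the gap holds with $\eta$.

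**Parameters.** It suffices to treat $1\le\gamma<2$, since the instances for $\gamma=1$ also serve every $\gamma<1$. Set

$$D=\lceil11/\epsilon\rceil,\qquad\ell=\lceil(\gamma-1)D\rceil+3,\qquad h=D-\ell-2,\qquad\eta=\frac1{2h}.$$

Then

$$h-5\ge(2-\gamma)D-11\ge(2-\gamma-\epsilon)D>0,\qquad h+2\ell=D+\ell-2\ge\gamma D.$$

Our instances are a network $G(H)$ or the disjoint union of two such networks with the same $N$. In both cases $n=O(N^{h+\ell+1})$, so $n\le N^D$ for large $N$. It follows that

$$w=N^{-(h+2\ell)}\le n^{-\gamma}\qquad\text{and}\qquad R\le N^{h-5}.$$

Let $Y=C_hsN^{9/2}$. By Lemma 4.2, for large $N$:

- if the formula is unsatisfiable, then $g(\{u\})\le Y$ for every node $u$ of its network;
- if the formula is satisfiable, then $g(\{o\})\ge30^{-h}sN^{h+1/2}\ge3RY$.

**Part 1** follows from this gap.

**Part 2.** Let $\beta\ge1/\mathrm{poly}(n)$ be the success probability. Run the algorithm $O(1/\beta)$ times on $G(H)$. Estimate the value of every feasible returned pair to additive error $1/2$ by simulation, which takes polynomial time because rewards lie in $[0,n]$. Accept if some estimate exceeds $2Y$. This decides satisfiability with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

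**Part 3.** We use the self-reduction argument of Selman (1979). Given a formula $\psi$, fix its first variable in both ways to obtain $\psi_0$ and $\psi_1$. Run the algorithm on the disjoint union of their networks. If exactly one of them is satisfiable, every node $u$ with $g(\{u\})\ge\mathrm{OPT}/R\ge3Y$ lies in that formula's network. Keeping the formula whose network contains the returned node therefore preserves satisfiability.

Repeat until all variables are fixed, and check the resulting assignment. A deterministic algorithm thus gives $\mathrm P=\mathrm{NP}$. For a randomized algorithm, choose each side by a majority of logarithmically many independent runs. The final check makes the error one-sided, so $\mathrm{NP}=\mathrm{RP}$. ∎

## E Proofs of Lemma 5.1 and Theorem 5.2

**Proof of Lemma 5.1.** Let $L=\{e:\xi_e\le\mu_e\}$, so that $\underline L\subseteq L\subseteq\overline L$. The first inequality follows from Lemma 3.1(a) and (b).

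Call an edge *uncertain* if it lies in $\overline L\setminus\underline L$. If $\chi_v(S;\overline L,\underline L)\ne\chi_v(S;L,L)$, then some walk in $\overline L$ from $S\cup S_B$ to $v$ contains an uncertain edge. Its first uncertain edge $e=(u,x)$ is triggered in $L$, and $v$ is reachable from $x$ in $G$. Each edge can account for at most $\tilde C$ nodes $v$ in this way.

Whether $u$ is reachable from a seed does not depend on $\xi_e$. Hence $e$ is both triggered and uncertain with probability $p_e^S(\boldsymbol\mu)w_e$. Summing over the edges proves the second inequality. ∎

**Proof of Theorem 5.2.** To evaluate $\chi_v$, run a breadth-first search from each seed set in its own edge set. Under dominance, compare the two distances. Under the proportional rule, find the first walk of each color by tracing back from $v$ along top-ranked shortest-path edges, and compare the two walks. Each round therefore takes polynomial time.

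Let $\mathcal N_t$ be the event that, in round $t$, every $\mu_e$ lies in $c_e$ and $|\hat U(S)-U(S)|\le t^{-1/2}$ for all $S\subseteq V$.

Whether an edge is triggered is independent of its own state, so its successive observations are independent Bernoulli samples. For each edge and each count between $1$ and $t-1$, Hoeffding's inequality bounds the probability that the interval misses $\mu_e$ by $2t^{-3}$. For each $S$, it bounds the probability of a sampling error above $t^{-1/2}$ by $2^{-n}t^{-2}$. Thus $\Pr[\neg\mathcal N_t]\le(2m+1)/t^2$.

The greedy algorithm is a $(1-1/e)$-approximation for coverage functions under a cardinality constraint (Nemhauser et al., 1978). On $\mathcal N_t$, the first inequality of Lemma 5.1 therefore gives

$$U(S^{(t)})\ge(1-1/e)\,\mathrm{opt}^{(t)}(\boldsymbol\mu)-2/\sqrt t.$$

Let $w_{e,t}$ be the width of $c_e$ in round $t$. By the second inequality of Lemma 5.1, the regret of that round is at most

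$$\frac2{\sqrt t}+\tilde C\sum_e p_e^{S^{(t)}}(\boldsymbol\mu)\,w_{e,t}+n\,\mathbf 1[\neg\mathcal N_t].\tag{7}$$

Let $\tau_t$ be the set of edges triggered in round $t$. The widths and seeds are fixed before the cascade, so the sum in (7) has the same expectation as $\sum_{e\in\tau_t}w_{e,t}$. An edge has width $1$ before its first observation, and width at most $\sqrt{6\ln T/j}$ after $j\ge1$ observations. The final counts satisfy $\sum_eT_e\le KT$, so the Cauchy–Schwarz inequality gives

$$\sum_{t=1}^T\sum_{e\in\tau_t}w_{e,t}\le m+2\sqrt{6\ln T}\sum_e\sqrt{T_e}\le m+5\sqrt{mKT\ln T}.$$

Summing (7) over the rounds and taking expectations,

$$\mathrm{Reg}_{1-1/e,\,1}(T;\boldsymbol\mu)\le5\tilde C\sqrt{mKT\ln T}+4\sqrt T+\tilde Cm+\frac{\pi^2}6(2m+1)n.$$

Since $\tilde C\le n$ and $m\ge1$, the last two terms total at most $6mn$. ∎
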